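# The step-size gap of variance reduced Douglas-Rachford splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Prox2-SAGA (Liu et al. 2019), which combines Point-SAGA with Douglas-Rachford splitting. Both parents converge for every step size $\gamma$, and we ask which step sizes their combination admits. For $n\ge5$ loss functions, smoothness $L$ and strong convexity $\mu$, we answer this up to absolute constants. The method converges linearly when $\gamma\le 1/L$, and again when $\gamma\ge4/(n\mu)$. In between, for $C/L\le\gamma\le c/(n\mu)$, it diverges on quadratic problems. For large $n$, any $c<1/4$ is allowed, and the divergence can be almost sure. The gap contains the step sizes that would give acceleration. When $L/\mu\ge n$, the best worst-case rate is therefore $1-\Theta(\mu/L)$, which disproves the accelerated rate claimed for the method. We also prove that large steps converge on non-smooth loss functions.

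**Keywords** Variance reduction · Douglas-Rachford splitting · Step size · Divergence · Acceleration

## 1 Introduction

Regularized empirical risk minimization takes the form

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+h(x),\tag{1}$$

with convex loss functions $f_i$ and a convex regularizer $h$. Prox2-SAGA solves (1) with two proximal steps per iteration, one on a random $f_j$ and one on $h$. It is Douglas-Rachford splitting when $n=1$, and Point-SAGA (Defazio 2016) when $h=0$.

Neither special case restricts the step size. For $L$-smooth, $\mu$-strongly convex losses and any $\gamma>0$, Point-SAGA needs $O(K_\gamma\log(1/\epsilon))$ iterations, where

$$K_\gamma=n+n\gamma L+\frac1{\gamma\mu}.$$

With $\kappa=L/\mu$, the choice $\gamma=1/\sqrt{n\mu L}$ gives the accelerated value $K_\gamma=O(n+\sqrt{n\kappa})$. Liu et al. (2019) prove convergence of Prox2-SAGA only for $\gamma=O(1/L)$, and their Remark 1 asserts the accelerated rate without proof. This leaves open whether the combination tolerates the steps that each parent tolerates.

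We show that it does not: on ill-conditioned problems, the set of safe step sizes is disconnected. Our contributions are as follows.

- For $\gamma\le1/L$ and for $\gamma\ge4/(n\mu)$, Prox2-SAGA has the rate of Point-SAGA. In the second range it also converges without smoothness (Theorem 1).
- For every $n\ge5$, it can diverge throughout $C/L\le\gamma\le c/(n\mu)$ (Theorem 2). Convergence also fails for elastic-net regression (Corollary 1).
- On one fixed quadratic problem, no step size gives a rate better than $1-O(1/\kappa)$ (Theorem 3).

## 2 Definitions and assumptions

### 2.1 Definitions

We write $\mathrm{prox}^\gamma_f(x)=\arg\min_y\{f(y)+\|y-x\|^2/(2\gamma)\}$, and $f^*$ for the conjugate of $f$. If $g\in\partial f(p)$ and $g'\in\partial f(p')$, then

$$f^*(g)-f^*(g')=\langle p,g-g'\rangle-B,\qquad B=f(p)-f(p')-\langle g',p-p'\rangle\ge0.\tag{2}$$

Moreover, $B\ge\frac\mu2\|p-p'\|^2$ if $f$ is $\mu$-strongly convex, and $B\ge\frac1{2L}\|g-g'\|^2$ if $f$ is convex and $L$-smooth (Nesterov 2004).

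The rate of a run is

$$\rho=\limsup_{k\to\infty}\big(\mathbb E\|x^k-x^*\|^2\big)^{1/k}.$$

Throughout, $n\ge2$ and $\theta=1-1/n$.

### 2.2 Assumptions

All functions are closed, proper and convex. There are $x^*$, $g_i^*\in\partial f_i(x^*)$ and $s^*\in\partial h(x^*)$ with $\frac1n\sum_i g_i^*+s^*=0$. We treat both usual placements of strong convexity:

- **(A)** each $f_i$ is $\mu$-strongly convex, as in the theory of Liu et al. (2019);
- **(B)** $h$ is $\mu$-strongly convex, as with an elastic-net penalty.

Unless stated otherwise, each $f_i$ is $L$-smooth.

## 3 Related work

### 3.1 Variance reducing proximal methods

Condat and Richtárik (2024) state the rate of Point-SAGA for arbitrary $\gamma$. The stochastic decoupling method (Mishchenko and Richtárik 2019) is another common extension of Point-SAGA and Douglas-Rachford splitting. By Theorem 3.1 of Condat et al. (2025), it has complexity $O(K_\gamma\log(1/\epsilon))$ for every $\gamma$, in both (A) and (B). The gap found here is thus caused by the particular coupling in Prox2-SAGA. We know of no earlier analysis of that coupling beyond $\gamma\le1/L$.

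### 3.2 Divergence and Lyapunov functions

Chen et al. (2016) showed that multi-block ADMM can diverge, and Sun et al. (2015) observed divergence of independently randomized variants in simulations. Goujaud et al. (2023) disproved acceleration of the heavy-ball method by showing that every tuning is either slow or non-convergent. Theorem 3 follows the same plan.

Lemma 1 extends the energy argument of Defazio (2016). Lemma 2 borrows the use of an augmented Lagrangian as a Lyapunov function from nonconvex splitting (Hong et al. 2016; Themelis and Patrinos 2020). For divergence, we use Chetaev's classical idea of exhibiting a function that grows along the iteration.

## 4 Algorithm

**Algorithm 1** Prox2-SAGA (Liu et al. 2019)

Choose $\gamma>0$, $y^0$, and $g_i^0\in\partial f_i(p_i^0)$. Set $x^0=\mathrm{prox}_h^\gamma(y^0)$. At iteration $k$, let $\bar g^k=\frac1n\sum_i g_i^k$, draw $j$ uniformly and independently, and set

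$$\begin{aligned}
p^k&=\mathrm{prox}^\gamma_{f_j}\big(2x^k-y^k+\gamma(g_j^k-\bar g^k)\big),\\
g_j^{k+1}&=g_j^k-\bar g^k+(2x^k-y^k-p^k)/\gamma,\\
y^{k+1}&=y^k+p^k-x^k,\qquad x^{k+1}=\mathrm{prox}_h^\gamma(y^{k+1}).
\end{aligned}$$

The other $g_i$ are unchanged.

We call the start *standard* if all $p_i^0=x^0$. We write $p_i$ for the point at which $g_i$ was computed, and $\bar p$ for the average of these points.

For the analysis, replace $f_i$ by $\gamma[f_i(x^*+\cdot)-f_i(x^*)-\langle g_i^*,\cdot\rangle]$, and treat $h$ likewise using $s^*$. Then $x-x^*$, $y-x^*-\gamma s^*$ and $\gamma(g_i-g_i^*)$ follow Algorithm 1 with step size one. All functions now have minimum $0$ at $0$, and the constants become $\ell=\gamma L$ and $m=\gamma\mu$.

A superscript $+$ denotes the next iterate and $\Delta$ an increment. In one-step formulas, $\mathbb E$ averages over $j$. With $s=y-x\in\partial h(x)$ and $\delta=g_j^+-g_j$, the iteration reads

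$$p+\delta=x-s-\bar g,\qquad x^++s^+=p+s,\qquad g_j^+\in\partial f_j(p).\tag{3}$$

## 5 Theory

We first construct two Lyapunov functions, then a family of unstable problems, and finally deduce the main results.

### 5.1 Preliminaries

Let $I=\langle g_j^+,p\rangle+\langle s^+,x^+\rangle$. By (2), both summands are nonnegative, and

$$f_j^*(g_j^+)+h^*(s^+)\le I,\qquad\|g_j^+\|^2\le\ell I.$$

Also $m\|p\|^2\le I$ in case (A), and $m\|x^+\|^2\le I$ in case (B).

**Lemma 1** (Energy identity) *The function $U=\|x\|^2+\|s\|^2+\sum_i\|g_i-\bar g\|^2$ satisfies*

$$\mathbb E\Delta U=\mathbb E\big[\theta\|\delta\|^2-\|p-x\|^2-2I\big].$$

*Proof* By (3),

$$\Delta(\|x\|^2+\|s\|^2)=-\|p-x\|^2-2I+2\langle p,g_j-\bar g\rangle.$$

The last term of $U$ changes by $2\langle\delta,g_j-\bar g\rangle+\theta\|\delta\|^2$. Since $p+\delta$ does not depend on $j$, we have $\mathbb E\langle p+\delta,g_j-\bar g\rangle=0$. □

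To control $\|\delta\|^2$ for large steps, we introduce the moving averages

$$(\sigma,\bar x,H)^+=\theta(\sigma,\bar x,H)+\tfrac1n\big(s^+,x^+,h^*(s^+)\big),$$

started at $(s^0,x^0,h^*(s^0))$. Put

$$a=\bar g+\sigma,\qquad b=s-\sigma,\qquad z=x+na,\qquad r=p-x+a.$$

From (3),

$$\delta=-r-b,\qquad z^+=z-a,\qquad b^+=\theta(s^+-\sigma).\tag{4}$$

Define

$$D=\sum_if_i^*(g_i)+nH,\qquad \mathcal L=D+\tfrac12\big(\|x\|^2-\|z\|^2+\|b\|^2\big).$$

Here $\mathcal L/n$ plays the role of an augmented Lagrangian for the dual of (1), with constraint $a=0$ and multiplier $z$.

**Lemma 2** (Descent for large steps) *Let $m=4/n$ in case (A) or (B). There is $Z\ge0$ such that $W=\mathcal L+Z\ge D/2$ and*

$$\mathbb E\Delta W\le-\frac Z{11n}-\frac{\|a\|^2}{22}-\frac{\mathbb E\|b^+\|^2}n-\frac{\mathbb E\|\delta\|^2}{16\ell}.\tag{5}$$

*Without smoothness, (5) holds with its last term omitted.*

*Proof* Apply (2) to $f_j$. Apply it also to $h$, averaging over past iterates with the weights that define $H$. This gives

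$$\Delta D=\langle p,\delta\rangle+\langle x^+,s^+-\sigma\rangle-B_f-B_h,$$

with $B_f,B_h\ge0$. Using $x^++(s^+-\sigma)=p+b$ and (4),

$$\begin{aligned}
&\langle p,\delta\rangle+\langle x^+,s^+-\sigma\rangle+\tfrac12\Delta(\|x\|^2-\|z\|^2)+\tfrac12(\|s^+-\sigma\|^2-\|b\|^2)\\
&\quad=\langle p,x-a\rangle-\tfrac12\|p\|^2-\tfrac12\|x\|^2+\langle z,a\rangle-\tfrac12\|a\|^2
=n\|a\|^2-\tfrac12\|r\|^2.
\end{aligned}$$

Since $\theta^{-2}-1\ge2/n$, we obtain

$$\Delta\mathcal L\le n\|a\|^2-\tfrac12\|r\|^2-\tfrac1n\|b^+\|^2-B_f-B_h.\tag{6}$$

We reserve $B_f/8\ge\|\delta\|^2/(16\ell)$ for the last term of (5).

*Case (A).* Let $\zeta=z-\bar p$ and $Z=\frac n2\|\zeta\|^2$. By (2), $D\ge2\|\bar p\|^2$. Hence $\frac12\|z\|^2\le\|\bar p\|^2+\|\zeta\|^2\le D/2+Z$, so $W\ge D/2$.

Put $\pi=p-p_j$, $\psi=-\mathbb E\pi/n$, $\chi=a-\psi$ and $V=\mathbb E\|\pi-\mathbb E\pi\|^2$. Then $\Delta\zeta=-a-\pi/n$ and $\zeta=(n\chi-\mathbb Er)+\chi+\psi$. Moreover,

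$$\mathbb E\Delta Z=-n\langle\zeta,\chi\rangle+\frac n2\|\chi\|^2+\frac V{2n},\qquad \frac78\mathbb EB_f\ge\frac{7n}4\|\psi\|^2+\frac{7V}{4n}.$$

Therefore

$$\begin{aligned}
&n\|a\|^2+\mathbb E\big[\Delta Z-\tfrac12\|r\|^2-\tfrac78B_f\big]\\
&\quad\le-\tfrac12\|n\chi-\mathbb Er\|^2-\tfrac{n(n-1)}2\|\chi\|^2+n\langle\chi,\psi\rangle-\tfrac{3n}4\|\psi\|^2\\
&\quad\le-\tfrac12\|n\chi-\mathbb Er\|^2-\tfrac15\|\chi\|^2-\tfrac14\|\psi\|^2,
\end{aligned}$$

where we used $\langle\chi,\psi\rangle\le\frac25\|\chi\|^2+\frac58\|\psi\|^2$. By Cauchy-Schwarz, the last line is at most $-\max\{\|\zeta\|^2,\|a\|^2\}/11$. With (6), this proves (5).

*Case (B).* Let $\zeta=z-a-\bar x$ and $Z=\frac{3n}2\|a\|^2+6\|\zeta\|^2$. Now $D\ge2\|\bar x\|^2$, and again $\frac12\|z\|^2\le D/2+Z$. By (4), $\zeta^+=\theta\zeta$ and $x^+-\bar x=\zeta-na^+$. Jensen's inequality gives

$$B_h\ge\tfrac2n\|\zeta-na^+\|^2\ge\tfrac{3n}2\|a^+\|^2-\tfrac6n\|\zeta\|^2.$$

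As $1-\theta^2\ge3/(2n)$, it follows that

$$n\|a\|^2-B_h+\Delta Z\le-\tfrac n2\|a\|^2-\tfrac3n\|\zeta\|^2.$$

With (6), this proves (5). □

### 5.2 A family of unstable problems

Let $u_1,\dots,u_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex with Gram matrix $\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^T$. Then $\sum_iu_i=0$, $\sum_iu_iu_i^T=\mathrm{Id}$ and $\|u_i\|^2=\theta$. On $\mathbb R^{n-1}\times\mathbb R$, consider

$$f_i(x,\xi)=\frac\ell2\big(\varepsilon\langle u_i,x\rangle+\xi\big)^2,\qquad h=\text{the indicator function of }\{\xi=0\}.\tag{7}$$

Add $\frac m2\|x\|^2$ to every $f_i$ in case (A), and to $h$ in case (B). The solution is $0$.

If $\varepsilon\le1/2$ and $\ell\ge2m$, each $f_i$ is $2\ell$-smooth. In case (A) it is $m/(1+2\varepsilon^2)$-strongly convex, because $\xi^2\le2(\varepsilon\langle u_i,x\rangle+\xi)^2+2\varepsilon^2\|x\|^2$.

We run Algorithm 1 with $\gamma=1$. In this subsection, $x$, $p$ and $p_i$ denote first blocks. The table entries are $\tau_i(\varepsilon u_i,1)$ for scalars $\tau_i$, plus $(mp_i,0)$ in case (A). Let $\bar\tau$ be the average of the $\tau_i$, and $s_\xi$ the last coordinate of $s$. Set

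$$t=\sum_i\tau_iu_i,\qquad w=-s_\xi-\bar\tau,\qquad F=-\bar\tau/\ell,\qquad q=\tau_j^+-\tau_j.$$

Write $x_j=\langle u_j,x\rangle$ and $t_j=\langle u_j,t\rangle=\tau_j-\bar\tau$. In case (A), let $\eta_j=m(p_j-\bar p)$ and $R=\frac1n\sum_i\|p_i\|^2$. In case (B), let $\eta_j=0$ and $R=0$.

By (3), the last coordinate of the proximal point is $w-q$, and

$$\begin{gathered}
(1+m)x^+=x-\varepsilon t/n-\varepsilon qu_j+\eta_j,\qquad t^+=t+qu_j,\\
w^+=\theta q,\qquad F^+=F-q/(n\ell),\\
q=w+F+\varepsilon\langle u_j,p\rangle-(t_j+q)/\ell.
\end{gathered}\tag{8}$$

Here $p=x^+$ in case (A), and $p=(1+m)x^+-mx$ in case (B).

The equation $w^+=\theta q$ causes the instability. An increment of one table entry is passed almost intact to the next sampled entry, so a single correction adds variance to the table many times.

It suffices to prove exponential growth of $(x,t,w,F)$. Indeed, (8) gives

$$t^+=\theta t+\varepsilon^{-1}\big(x-(1+m)x^++\eta_j\big),$$

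and in case (A), $\mathbb ER^+=\theta R+\mathbb E\|x^+\|^2/n$. If $x^k$ grows subexponentially in mean square, then so do $\eta_j,t,q,w,F$, in that order. In case (B), the same holds along each sample path.

**Lemma 3** (Instability for large $n$) *Fix $\alpha\in[1/5,1/4)$, and let $\varepsilon>0$ be sufficiently small. Suppose that $n,\ell\ge\varepsilon^{-4}$ and $M=nm\in[1/5,\alpha]$.*

1. *In both cases, $\rho>1$ from every standard start with $x^0\ne0$.*
2. *In case (B), $\limsup_k\|x^k\|^{1/k}>1$ almost surely from every nonzero state $(y^0,g_1^0,\dots,g_n^0)$.*

*Proof* All constants in $O(\cdot)$ are absolute. Put

$$\nu=\tfrac14-\alpha,\quad\omega=\tfrac14+\alpha,\quad\phi=F/\varepsilon^2,\quad v=w-\phi,\quad G=Mx+\varepsilon t,$$

and define

$$\begin{aligned}
\Psi&=\|t\|^2+\tfrac12\|x\|^2-\tfrac\varepsilon M\langle x,t\rangle+\varepsilon^{-2}(\omega v^2+2v\phi+3\phi^2),\\
N&=v^2+\phi^2+(\|x\|^2+\varepsilon^2\|t\|^2)/n.
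\end{aligned}$$

For small $\varepsilon$, $\Psi$ is within absolute factors of $\|(x,t,v/\varepsilon,\phi/\varepsilon)\|^2$. Also $\Psi\ge\omega\|x\|^2$ and $\Psi=O(nN/\varepsilon^2)$.

*Step 1: the drift.* Let $\Lambda=\sqrt N+|x_j|+\varepsilon|t_j|+\varepsilon^{-2}\|\eta_j\|$, so that $\mathbb E\Lambda^2=O(N+R/n)$. From (8),

$$(1+\varepsilon^2)q=w+F+\varepsilon x_j+O\big(\varepsilon^4(|x_j|+|t_j|+|q|)+\varepsilon\|\eta_j\|\big).$$

Consequently,

$$\begin{gathered}
q=\phi+(1-\varepsilon^2)v+\varepsilon x_j+O(\varepsilon^3\Lambda),\\
\Delta v=-\varepsilon^2v+\varepsilon x_j+O(\varepsilon^3\Lambda),\qquad\Delta\phi=O(\varepsilon^3\Lambda),\\
(1+m)\Delta x=-G/n-\varepsilon qu_j+\eta_j=O(\varepsilon\Lambda).
\end{gathered}\tag{9}$$

The variables $x_j,t_j,\eta_j$ have mean zero, $\mathbb Ex_j^2=\|x\|^2/n$, and $\mathbb Ex_jt_j=\langle x,t\rangle/n$. Writing $\simeq$ for equality up to $O(\varepsilon(N+R/n))$, we get

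$$\begin{aligned}
\mathbb E\Delta\|t\|^2&\simeq2\varepsilon\langle x,t\rangle/n+(v+\phi)^2,\\
\tfrac12\mathbb E\Delta\|x\|^2&\simeq-\langle x,G\rangle/n,\\
\varepsilon\,\mathbb E\Delta\langle x,t\rangle&\simeq-\langle\varepsilon t,G\rangle/n,\\
\varepsilon^{-2}\mathbb E\Delta(\omega v^2+2v\phi+3\phi^2)&\simeq-2\omega v^2-2v\phi+\omega\|x\|^2/n.
\end{aligned}$$

Combining these,

$$\mathbb E\Delta\Psi\simeq2\nu v^2+\phi^2+\frac{\omega-2M}n\|x\|^2+\frac{\|G\|^2}{nM}.$$

Since $\omega-2M\ge\nu$, $\nu\le1/20$ and $\varepsilon^2\|t\|^2\le2\|G\|^2+\|x\|^2/8$,

$$\mathbb E\Delta\Psi\ge\frac\nu2N+\frac{0.9\|G\|^2}{nM}-O\big(\varepsilon(N+R/n)\big).\tag{10}$$

*Step 2: mean-square growth.* By (9), $\mathbb E\Delta R\le2N-R/n+O(\varepsilon(N+R/n))$. Thus $\Psi'=\Psi-\nu R/8$ satisfies, for small $\varepsilon$,

$$\mathbb E\Delta\Psi'\ge\nu N/8\ge(c/n)\Psi'$$

with $c=c(\alpha,\varepsilon)>0$. At a standard start $R\le\|x^0\|^2$, so $\Psi'>0$. Hence $\mathbb E\Psi^k$ grows exponentially, which proves part 1.

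*Step 3: almost sure growth.* In case (B), $\Lambda=O(\sqrt\Psi)$ and $v,\phi,q=O(\varepsilon\sqrt\Psi)$. By (9), the vector $(x,t,v/\varepsilon,\phi/\varepsilon)$ undergoes the shear $v/\varepsilon\mapsto v/\varepsilon+x_j$, up to an error $O(\varepsilon\sqrt\Psi)$. The shear and its inverse have norm at most $2$. So $\Psi^+/\Psi$ lies between two positive absolute constants.

Again by (9), $\Delta\Psi=\omega x_j^2+Y$, where

$$Y=2t_j(v+\phi)+2x_j(\omega v+\phi)/\varepsilon+O(\varepsilon\Lambda\sqrt\Psi).$$

As $n\ge\varepsilon^{-4}$, we have $\mathbb EY^2=O(\varepsilon^2\Psi N)$. The variable $\beta=\omega x_j^2/\Psi$ lies in $[0,1]$, and $\mathbb E\beta^2=O(N/\Psi)$.

Let $J(\beta)=\beta-\log(1+\beta)$. The lower bound on $\Psi^+/\Psi$ gives

$$J(\beta+Y/\Psi)\le J(\beta)+O(\beta|Y|/\Psi+Y^2/\Psi^2).$$

By Cauchy-Schwarz,

$$\Psi\,\mathbb E\Delta\log\Psi\ge\mathbb E\Delta\Psi-\Psi\,\mathbb EJ(\beta)-O(\varepsilon N).\tag{11}$$

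If $\|x\|^2\le\varepsilon\Psi$, then $J(\beta)\le\beta^2/2$ gives $\Psi\,\mathbb EJ(\beta)\le\varepsilon N$. Otherwise $\varepsilon\|t\|=O(\sqrt\varepsilon\|x\|)$, and $J(\beta)\le(1-\log2)\beta$ gives

$$\Psi\,\mathbb EJ(\beta)\le\frac{\|x\|^2}{6n}\le\frac{0.9\|G\|^2}{nM},$$

because $0.9M\ge0.18>1/6$.

In either case, (10) and (11) yield $\mathbb E\Delta\log\Psi\ge\nu N/(4\Psi)\ge c/n$. The increments of $\log\Psi$ are bounded. The strong law for martingale differences therefore gives $\liminf_k k^{-1}\log\Psi^k\ge c/n$ almost surely. □

**Lemma 4** (Instability for every $n\ge5$) *Fix $n\ge5$. There is $\varepsilon\in(0,1/2]$ such that part 1 of Lemma 3 holds for all sufficiently small $m$ and $1/\ell$.*

*Proof* Constants may now depend on $n$. First put $m=1/\ell=0$ in (8), keeping $F$ as a free variable. Redefine

$$\phi=nF,\quad v=w-(n-1)F,\quad X=\varepsilon^2\|x\|^2/n,\quad T=\varepsilon^2\|t\|^2/n.$$

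Then

$$q=\frac{v+\phi+\varepsilon x_j-\varepsilon^2t_j/n}{1+\theta\varepsilon^2},\qquad v^+=\theta(q-\phi),\qquad\phi^+=\phi.$$

Up to errors $O(\varepsilon(v^2+\phi^2+X+T))$,

$$\begin{gathered}
\mathbb E\Delta(\|x\|^2+\|t\|^2)\simeq\theta(v+\phi)^2-(1+1/n)X-T/n,\\
\varepsilon\,\mathbb E\Delta\langle x,t\rangle\simeq X-T,\qquad
\mathbb E\Delta(v^2)\simeq\theta^2X-(1-\theta^2)v^2,\qquad
\mathbb E\Delta(v\phi)\simeq-v\phi/n.
\end{gathered}$$

For $\lambda,\omega>0$, take

$$\Psi=\|x\|^2+\|t\|^2-\lambda\varepsilon\langle x,t\rangle+\omega v^2+2n\theta v\phi+C\phi^2,$$

which is positive definite for large $C$ and small $\varepsilon$. Its drift is

$$\mathbb E\Delta\Psi\simeq\big(\theta-\omega(1-\theta^2)\big)v^2+\theta\phi^2+\big(\omega\theta^2-1-\tfrac1n-\lambda\big)X+\big(\lambda-\tfrac1n\big)T.$$

All four coefficients can be made positive if $\theta^3/(1-\theta^2)>1+2/n$. This is the inequality $n^3-5n^2+1>0$, which holds for $n\ge5$. Fix such $\lambda,\omega$, and then a small $\varepsilon$.

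In case (A), $\mathbb E\Delta R=(\mathbb E\|x^+\|^2-R)/n$. So in both cases, for small $\nu>0$, the drift of $\Psi-\nu R$ is a positive definite quadratic form in all variables of (8). Also $\Psi-\nu R>0$ at standard starts with $x^0\ne0$.

The coefficients of (8) are continuous in $(m,1/\ell)$, so the drift stays positive definite near $(0,0)$. Hence $\mathbb E(\Psi^k-\nu R^k)$ grows exponentially. □

Lemma 3 with $\alpha=0.24$ leaves finitely many $n\ge5$, and Lemma 4 covers those. Thus there are absolute constants $\ell_0\ge1$ and $c_1>0$, and for each $n\ge5$ numbers $\varepsilon\le1/2$ and $M_n\in[c_1,1/5]$, such that

$$\ell\ge\ell_0,\quad M_n\le nm\le1.2M_n\quad\Longrightarrow\quad\rho>1\tag{12}$$

from every standard start with $x^0\ne0$.

### 5.3 Main results

**Theorem 1** (Small and large steps) *Assume (A) or (B).*

1. *If $\gamma\le1/L$ or $\gamma\ge4/(n\mu)$, then*
$$\mathbb E\|x^k-x^*\|^2\le K(1-1/K)^k\,\Phi^0,$$
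*where $K$ is an absolute multiple of $K_\gamma$, and $\Phi$ is the Lyapunov function given in the proof.*
2. *If $\gamma\ge4/(n\mu)$, then $\sum_k\mathbb E\|x^k-x^*\|^2<\infty$ even without smoothness. In particular, $x^k\to x^*$ almost surely.*

*Proof* Write $\mathcal S[X]=\sum_{k\ge0}\mathbb EX^k$. For part 1, we find $\Phi\ge\|x\|^2$ with $\mathcal S[\Phi]\le K\Phi^0$, by an argument valid from any starting time. The tails $T_k=\sum_{i\ge k}\mathbb E\Phi^i$ then satisfy $T_k\le K(T_k-T_{k+1})$, which gives the claim.

*Small steps.* Take $\Phi=U+n\|\bar g\|^2=\|x\|^2+\|s\|^2+\sum_i\|g_i\|^2$. Lemma 1, (3) and $\ell\le1$ give

$$\mathbb E\Delta\Phi=-\|\bar g\|^2+\mathbb E\big[\|g_j^+\|^2-\|g_j^++s\|^2-2I\big]\le-\mathbb E\big[I+\|g_j^++s\|^2\big].$$

So $\mathcal S[I]$, $\mathcal S[\|g_j^+\|^2]$ and $\mathcal S[\|s\|^2]$ are $O(\Phi^0)$. Next,

$$\mathbb E\sum_i\|g_i^+\|^2=\theta\sum_i\|g_i\|^2+\mathbb E\|g_j^+\|^2,\qquad \|x^+\|^2\le2I/m+2\|s\|^2,$$

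where case (A) uses $\|x^+\|\le\|p+s\|$. Summing gives $\mathcal S[\Phi]=O((n+1/m)\Phi^0)$.

*Large steps.* By decreasing $m$ and increasing $\ell$, we may assume $m=4/n$ and $\ell\ge1$. Take $\Phi=U+16\ell W$. Lemmas 1 and 2 give

$$\mathcal S[\|p-x\|^2+I]\le\Phi^0,\qquad\ell\,\mathcal S[Z+\|b^+\|^2]=O(n\Phi^0).$$

Since $\mathbb ED^+\le\theta D+\mathbb EI$ and $D^0\le2W^0$, we have $\mathcal S[D]=O(n\Phi^0)$. The same bound holds for $\mathcal S[\|x\|^2]$, because

$$\|x\|^2\le2\|p-x\|^2+nI/2\ \text{ in (A)},\qquad\|x^+\|^2\le nI/4\ \text{ in (B)}.\tag{13}$$

By (3), $s=\mathbb E(x-p-g_j^+)$, so $\mathcal S[\|s\|^2]=O(\ell\Phi^0)$. Finally,

$$\sum_i\|g_i-\bar g\|^2\le2\ell D,\qquad W\le D+Z+\tfrac12(\|x\|^2+\|b\|^2).$$

Summing these over $k\ge1$ gives $\mathcal S[\Phi]=O(n\ell\Phi^0)$.

*Non-smooth losses.* Again take $m=4/n$. By Lemma 2, $\mathcal S[Z+\|a\|^2+\|b\|^2]<\infty$. Summing (6) and using $\mathcal L\ge-Z$ gives $\mathcal S[\|r\|^2]<\infty$. Hence $\mathcal S[\|\delta\|^2]<\infty$ by (4). Lemma 1 and (13) finish the proof. □

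**Theorem 2** (Intermediate steps) *There are absolute constants $C,c>0$ with the following property. Let $n\ge5$ and*

$$C/L\le\gamma\le c/(n\mu).$$

*In each of the cases (A) and (B), there is a quadratic problem in $\mathbb R^n$ with one linear constraint on which $\rho>1$ from every standard start with $x^0\ne x^*$.*

*Any $c<1/4$ is admissible if $C$ and $n$ are sufficiently large in terms of $c$. In case (B), we then also have $\limsup_k\|x^k-x^*\|^{1/k}>1$ almost surely.*

*Proof* Take the problem of Section 5.2 with $\ell=\ell_0$ and $nm=M_n$, and divide all functions by $\gamma$. It has the required constants if $\gamma L\ge2\ell_0$ and $n\gamma\mu\le c_1/2$. Now apply (12).

For the second statement, choose $M$ with $\max\{c,1/5\}<M<1/4$. Apply Lemma 3 with $\alpha=M$ and $\ell=\varepsilon^{-4}$, taking $\varepsilon$ so small that $M/(1+2\varepsilon^2)\ge c$. □

The hard constraint can be replaced by an $\ell_1$ penalty.

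**Corollary 1** (Elastic net) *With the parameters of Lemma 3 and $\gamma=1$, there is a least-squares problem with $h=\|\cdot\|_1+\frac m2\|\cdot\|^2$ on which the following holds from every start. Almost surely, $x^k$ does not converge to $x^*$, unless the algorithm lands exactly on its fixed point.*

*Proof* Use the features $(\varepsilon u_i,1)$ and the weight $\ell$ of (7). Let $x^*=(\mathbf 1,0)$, and choose the responses so that

$$\nabla f_i(x^*)=-\frac{n(1+m)}\varepsilon\langle u_i,\mathbf 1\rangle\,(\varepsilon u_i,1).$$

Then $x^*$ is optimal, with $s^*=((1+m)\mathbf 1,0)$. After normalization, the proximal operator of $h$ agrees on $\{\|y\|<1\}$ with that of Section 5.2, case (B).

Suppose that the normalized $x^k$ tends to $0$. Then so does the first block of $y^k$. The first block of $y^+=x-\delta-\bar g$ gives $t^+=\theta t+o(1)$, so $t\to0$ and $\delta\to0$. The full equation now gives $\Delta y\to0$, whence $p=x+\Delta y\to0$. Almost surely every index is drawn infinitely often, so the table tends to $0$, and so does $y$.

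The run therefore follows (8) from some time on. Apply part 2 of Lemma 3 at each deterministic time: this event has probability zero unless the state becomes zero. □

**Theorem 3** (No acceleration) *Let $n\ge5$ and $L\ge\mu>0$. In each of the cases (A) and (B), there are a linearly constrained quadratic problem and a point $y^0$ such that the standard start gives*

$$\rho\ge1-C/\kappa\qquad\text{for every }\gamma>0,$$

*with $C$ an absolute constant.*

*Proof* Algorithm 1 acts separately on the blocks of a direct sum. We use the following blocks:

- the problems of Section 5.2, with $\varepsilon$ as in (12) and $(L/2,\,2\mu(1.2)^i)$ in place of $(\ell,m)$, for all integers $i\ge0$ with $2\mu(1.2)^i\le L/4$;
- a scalar block with $f_i=\mu x^2/2$, $h=0$ in case (A), and $f_i=0$, $h=\mu x^2/2$ in case (B);
- a scalar block with $f_i=Lx^2/2$ and the same $h$.

Choose $y^0$ with no zero coordinate.

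If $\gamma<2\ell_0/L$, the first scalar block has $\mathbb Ex^k=(1+\gamma\mu)^{-k}x^0$. Thus $\rho\ge1-4\ell_0/\kappa$.

If $2\ell_0/L\le\gamma\le M_n/(2n\mu)$, some block of the first kind satisfies (12) after normalization. Thus $\rho>1$.

In the remaining case, $\ell=\gamma L\ge2$ and $n\ell\ge c_1\kappa/2$. On the second scalar block, (3) gives $g_j^+=\frac\ell{1+\ell}(g_j+x-s-\bar g)$, so

$$\mathbb E(g_1^+-g_2^+)=\Big(1-\frac1{n(1+\ell)}\Big)(g_1-g_2).$$

If the first index drawn is $1$, then $g_1^1\ne g_2^1$. Conditioning on this event shows that $\Gamma_k=\mathbb E\sum_i|g_i^k|^2$ satisfies

$$\limsup_k\Gamma_k^{1/k}\ge1-\frac2{n(1+\ell)}>\theta.$$

On the other hand, $\Gamma_{k+1}=\theta\Gamma_k+\ell^2\mathbb E|p^k|^2$, and $p^k$ is a fixed linear combination of $x^k$ and $x^{k+1}$. So the same limit superior is at most $\max\{\theta,\rho\}$. Hence $\rho\ge1-4/(c_1\kappa)$. □

**Remark 1** For $n\ge5$ and $\kappa\ge n$, Theorems 1 and 3 show that the best worst-case rate of Prox2-SAGA is $1-\Theta(1/\kappa)$. This order is attained at both $\gamma=1/L$ and $\gamma=4/(n\mu)$. The accelerating step $1/\sqrt{n\mu L}$ of Point-SAGA is half the geometric mean of these two, and lies in the gap once $\kappa/n$ is large. The complexity $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ in Remark 1 of Liu et al. (2019) therefore holds for no constant step size, even one tuned to the instance. Their small-step convergence results are not contradicted.

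## 6 Conclusion

We have determined, up to absolute constants, the step sizes for which Prox2-SAGA converges when $n\ge5$. The method matches Point-SAGA for small and for large steps, and can diverge at the intermediate steps needed for acceleration. We have not determined the exact endpoints of the gap or the behavior for $n=2,3,4$. In case (A), divergence is proved only in mean square.
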